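\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand*{\QEDB}{\hfill\ensuremath{\square}}
\numberwithin{equation}{section}

\newtheorem{property}{Property}
\newtheorem*{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\bf An elementary proof of the exponential inequality for
sensitivity indices on a Riemannian manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a computer code has its output on a Riemannian manifold, the influence
of its inputs can be measured by the ball sensitivity index of Fraiman,
Gamboa and Moreno. Their main theorem says that the Pick and Freeze estimator
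of the numerator of this index has an error larger than $s$ with probability
at most $16\exp(-Ns^2/648)$, once the sample size $N$ is large enough. We
give a short proof that uses only a counting argument and Markov's
inequality. It needs no concentration theorem, no decomposition of the error
and no estimate of the bias. It yields the smaller bound $4\exp(-Ns^2/256)$
for every $N\geq 2$.
\end{abstract}

\section{Introduction}

Global sensitivity analysis asks how much of the randomness in the output of
a model is due to a given group of inputs. For a real output the classical
answer is the Sobol index \cite{sobol1993}, which is commonly estimated by
the Pick and Freeze method (see for instance \cite{janon2014}). The
Cram\'er--von Mises index of \cite{gamboa2018} applies the same construction
to indicators of half-lines, and so depends on the whole law of the output.
Fraiman, Gamboa and Moreno \cite{fgm2018} carried this idea to Riemannian
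manifolds by using indicators of geodesic balls. Their main theorem concerns
the numerator $S_2^\nu$ of the resulting index and its estimator
$\hat S_2^\nu$. It states that for each $s>0$ and all sufficiently large $N$,
\begin{equation}\label{original}
P\left(\left|\hat S_2^\nu-S_2^\nu\right|>s\right)
\leq 16\exp\left\{-\frac{N(s/9)^2}{8}\right\}
=16\exp\left\{-\frac{Ns^2}{648}\right\}.
\end{equation}

The proof in \cite{fgm2018} isolates the bias, cuts the remaining error into
eight pieces, and bounds each piece by one of Hoeffding's inequalities
\cite{hoeffding1963}, for independent sums or for $U$--statistics. We know of
no other proof of (\ref{original}) in the literature. The later work
\cite{gamboa2021} extends the index to metric spaces and proves a central
limit theorem for a related estimator. For Sobol indices, tail bounds are
derived from Bennett's inequality in \cite{gamboa2016} and from a bounded
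differences inequality in \cite{gamboa2014}.

One can shorten the argument of \cite{fgm2018} in the same spirit, by quoting
McDiarmid's inequality \cite{mcdiarmid1989} or Hoeffding's inequality for
$U$--statistics of order four. The exponential decay is then supplied by the
quoted theorem, whose standard proof combines a bound on Laplace transforms
with a martingale or with an average over permutations. The bias, or the
diagonal terms that cause it, must still be estimated separately.

In this note we do without all of these steps. After an affine change, the
estimator is an average $V$ of terms in $[0,1]$, each depending on at most
four observations. Expand $V^m$ and reveal the factors one at a time. A factor
that uses four new observations multiplies the expectation by the target value
$\mu$. Any other factor multiplies it by at most $1$, and such factors form a
proportion at most $16m/N$ of the choices. Hence
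$\E(V^m)\leq(\mu+16m/N)^m$, and Markov's inequality ends the proof.

This way of bounding uncentred moments is not ours. It was used for subgraph
counts by Janson, Oleszkiewicz and Ruci\'nski \cite{jor2004} (see also
\cite{jr2011}). The form closest to the one below is the proof of a Chernoff
bound by H\k{a}z{\l}a and Holenstein \cite[Section 2]{hazla2015}, who build on
Impagliazzo and Kabanets \cite{ik2010}. Our contribution is to observe that it
applies to $\hat S_2^\nu$ directly, because the diagonal terms can be counted
among the overlaps that the method already allows.

Section \ref{basic} fixes the geometric notation and states the moment bound.
Section \ref{index} recalls the index and its estimator, and gives the
exponential inequality and its consequences. Section \ref{conclusions} sums
up. The Appendix contains the proofs; items (A) and (B) are the complete proof
of the theorem.

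\section{Basic concepts}\label{basic}

\subsection{Geodesic balls with a given diameter}

Let $(\M,g)$ be a connected, complete Riemannian manifold with distance $d_g$.
Suppose that $p$ and $q$ are joined by a unique minimizing geodesic. We write
$B_{pq}$ for the closed ball of radius $d_g(p,q)/2$ around the midpoint of
that geodesic, and $h_{p,q}$ for the indicator function of $B_{pq}$. As in
\cite{fgm2018}, uniqueness is assumed to hold almost surely when $p$ and $q$
are independent copies of the output.

The proofs use no geometry. They only require $(p,q,z)\mapsto h_{p,q}(z)$ to
be a measurable map into $\{0,1\}$ with $h_{p,q}=h_{q,p}$.

\begin{remark}
Measurability is implicit in \cite{fgm2018}. For a version defined everywhere,
put $h_{p,q}(z)=1$ exactly when some point $o$ lies within distance
$d_g(p,q)/2$ of each of $p$, $q$ and $z$. This condition is symmetric in $p$
and $q$. It defines a closed subset of $\M^3$, because closed bounded subsets
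of $\M$ are compact (the Hopf--Rinow theorem). It agrees with the definition
above, because such a point $o$ is the midpoint of a shortest path from $p$ to
$q$.
\end{remark}

\subsection{Averages over quadruples}

For $N\geq2$, let
\[
I_N:=\left\{(i,j,k,l)\in\{1,\ldots,N\}^4:\ k\neq l\right\}.
\]

\begin{property}\label{moments}
Let $Y_1,\ldots,Y_N$ be independent random elements and let $\mu\in[0,1]$. For
each $t=(i,j,k,l)\in I_N$, let $\xi_t$ be a measurable function of
$(Y_i,Y_j,Y_k,Y_l)$ with values in $[0,1]$. Assume that $\E(\xi_t)=\mu$
whenever the four entries of $t$ are distinct. Then the average
$V:=|I_N|^{-1}\sum_{t\in I_N}\xi_t$ satisfies, for all integers $m\geq0$ and
all $u>0$,
\begin{align}
\E(V^m)&\leq\left(\mu+\frac{16m}{N}\right)^m,\label{mom}\\
P(V>\mu+u)&\leq 2\exp\left\{-\frac{Nu^2}{64}\right\}.\label{tail}
\end{align}
\end{property}

Nothing is assumed about the mean of the terms with a repeated index, so $\mu$
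need not be the mean of $V$. This is why no bias term will appear.

\section{The Ball Sensitivity Index}\label{index}

\subsection{Definition of the index}

Let $X=(X_1,\ldots,X_d)$ have independent real coordinates, let
$f:\R^d\to\M$ be measurable, and put $Z=f(X)$. Fix
$\nu\subset\{1,\ldots,d\}$, write $X_\nu=(X_i)_{i\in\nu}$, and set
\[
H(p,q):=\E\left[h_{p,q}(Z)\right],\qquad
H^\nu(p,q):=\E\left[h_{p,q}(Z)\mid X_\nu\right].
\]
With $P_Z$ denoting the law of $Z$, let
\begin{align*}
S_2^\nu&:=\iint \Var\left[H^\nu(p,q)\right]\,dP_Z(p)\,dP_Z(q),\\
D_2^\nu&:=\iint H(p,q)\left(1-H(p,q)\right)\,dP_Z(p)\,dP_Z(q).
\end{align*}
Both numbers lie in $[0,1]$. When $D_2^\nu>0$, the index of \cite{fgm2018} is
the ratio $B_2^\nu:=S_2^\nu/D_2^\nu$.

\subsection{Estimation}

Let $X^\nu$ be obtained from $X$ by keeping the coordinates in $\nu$ and
replacing the others by independent copies, and put $Z^\nu=f(X^\nu)$. Given
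$X_\nu$, the outputs $Z$ and $Z^\nu$ are then independent and have the same
law. The observations are independent triples
\[
Y_i=(Z_i,Z_i^\nu,W_i),\qquad i=1,2,\ldots,
\]
where $(Z_i,Z_i^\nu)$ has the law of $(Z,Z^\nu)$ and $W_i$ has the law of $Z$.
In \cite{fgm2018} the $W_i$ form a separate sample, independent of the pairs.
That design is a special case of this one, since we allow any dependence
between $W_i$ and $(Z_i,Z_i^\nu)$.

Write $h_{kl}:=h_{W_k,W_l}$ and
$J_i^{kl}:=\frac12\left[h_{kl}(Z_i)+h_{kl}(Z_i^\nu)\right]$. The estimators of
\cite{fgm2018} are
\begin{align}
\hat S_2^\nu&:=\frac{1}{\binom N2}\sum_{1\leq k<l\leq N}
\left\{\frac1N\sum_{i=1}^N h_{kl}(Z_i)h_{kl}(Z_i^\nu)
-\Big(\frac1N\sum_{i=1}^N J_i^{kl}\Big)^2\right\},\label{Shat}\\
\hat D_2^\nu&:=\frac{1}{\binom N2}\sum_{1\leq k<l\leq N}
\left\{\frac1N\sum_{i=1}^N J_i^{kl}
-\Big(\frac1N\sum_{i=1}^N J_i^{kl}\Big)^2\right\},\label{Dhat}
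\end{align}
and $\hat B_2^\nu:=\hat S_2^\nu/\hat D_2^\nu$, which we take to be $0$ when
$\hat D_2^\nu=0$. (In the arXiv text of \cite{fgm2018}, the formula for
$\hat S_2^\nu$ is missing from Section 3.4.1. It appears, with the square
expanded, in Step 1 of Appendix (B).)

\subsection{Exponential inequality and consistency}

\begin{theorem}[Exponential inequality]
For every $N\geq2$ and every $s>0$,
\begin{equation}\label{main}
P\left(\left|\hat S_2^\nu-S_2^\nu\right|>s\right)
\leq 4\exp\left\{-\frac{Ns^2}{256}\right\}.
\end{equation}
In particular, (\ref{original}) holds for every $N\geq2$ and every $s>0$.
\end{theorem}

The same proof covers the denominator, and therefore the index itself.

\begin{corollary}[Consistency of the estimators]
Inequality (\ref{main}) also holds with $\hat D_2^\nu-D_2^\nu$ in place of
$\hat S_2^\nu-S_2^\nu$. If $D_2^\nu>0$, then for every $N\geq2$ and $s>0$,
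\begin{equation}\label{ratio}
P\left(\left|\hat B_2^\nu-B_2^\nu\right|>s\right)
\leq 8\exp\left\{-\frac{N(D_2^\nu s)^2}{1024}\right\}.
\end{equation}
As $N\to\infty$, almost surely $\hat S_2^\nu\to S_2^\nu$,
$\hat D_2^\nu\to D_2^\nu$ and, if $D_2^\nu>0$, $\hat B_2^\nu\to B_2^\nu$.
\end{corollary}

\section{Conclusions and Future Work}\label{conclusions}

The exponential inequality of \cite{fgm2018} follows from a single recursion
on moments. The main features of this proof are the following.
\begin{enumerate}
\item It is self-contained. Its tools are independence, the union bound,
Markov's inequality and $1-x\leq e^{-x}$.
\item The estimator is never centred or split, and its bias is never computed.
\item The bound holds at every sample size, and the constants $16$ and $648$
become $4$ and $256$.
\item The choice $W_i=Z_i$ is allowed, so $2N$ evaluations of $f$ suffice
instead of $3N$. This saving was obtained in \cite{gamboa2021} for a different
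estimator.
\item We have preferred a short proof to a sharp constant, and $256$ is not
claimed to be optimal. Finding the best constant in (\ref{main}) is left for
future work.
\end{enumerate}

\section*{Appendix}

\begin{enumerate}[label=(\Alph*)]

\item \textbf{Proof of Property \ref{moments}.}

\textbf{Step 1} [Moments.] Fix an integer $r$ with $0\leq r<m$ and quadruples
$t_1,\ldots,t_r\in I_N$. Put $G=\xi_{t_1}\cdots\xi_{t_r}\geq0$, with $G=1$ if
$r=0$. Call $t\in I_N$ \emph{fresh} if its four entries are distinct and none
of them occurs in $t_1,\ldots,t_r$. If $t$ is fresh, then $\xi_t$ is
independent of $G$, so $\E(G\xi_t)=\mu\,\E(G)$. For any other $t$ we have
$\E(G\xi_t)\leq\E(G)$.

Draw $t=(i,j,k,l)$ uniformly from $I_N$. Each of its four entries is uniform on
$\{1,\ldots,N\}$, and so occurs in $t_1,\ldots,t_r$ with probability at most
$4r/N$. Each of the five possible coincidences $i=j$, $i=k$, $i=l$, $j=k$,
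$j=l$ has probability $1/N$. The proportion of quadruples that are not fresh is
therefore at most $(16r+5)/N\leq 16m/N$. Averaging over $t$ gives
\[
\E(GV)\leq\left(\mu+\frac{16m}{N}\right)\E(G).
\]
Averaging now over $t_1,\ldots,t_r$ gives
$\E(V^{r+1})\leq(\mu+16m/N)\,\E(V^r)$. Applying this for $r=0,\ldots,m-1$
proves (\ref{mom}).

\textbf{Step 2} [Markov's inequality.] Since $V\leq1$, we may assume that
$\mu+u\leq1$. Take $m=\lfloor Nu/32\rfloor$, so that $16m/N\leq u/2$ and
$m>Nu/32-1$. Then
\begin{align*}
P(V>\mu+u)&\leq\frac{\E(V^m)}{(\mu+u)^m}
\leq\left(\frac{\mu+u/2}{\mu+u}\right)^m
\leq\left(1-\frac u2\right)^m\\
&\leq e^{-um/2}\leq e^{u/2}\,e^{-Nu^2/64}.
\end{align*}
As $e^{u/2}\leq e^{1/2}<2$, this proves (\ref{tail}). \QEDB

\item \textbf{Proof of the Theorem.}

For $t=(i,j,k,l)\in I_N$, let
\[
\phi_t:=h_{kl}(Z_i)h_{kl}(Z_i^\nu)-J_i^{kl}J_j^{kl}\in[-1,1].
\]
(The two products are the kernels that \cite{fgm2018} treats separately.)
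Expanding the square in (\ref{Shat}) and using $h_{kl}=h_{lk}$, we see that
$\hat S_2^\nu$ is the average of $\phi_t$ over $I_N$.

Suppose that $i,j,k,l$ are distinct. Then $Y_i$, $Y_j$, $W_k$ and $W_l$ are
independent, so the conditional mean of $\phi_t$ given $(W_k,W_l)=(p,q)$ is
\begin{align*}
\E\left[h_{p,q}(Z)h_{p,q}(Z^\nu)\right]-H(p,q)^2
&=\E\left[H^\nu(p,q)^2\right]-H(p,q)^2\\
&=\Var\left[H^\nu(p,q)\right].
\end{align*}
The first equality holds because $Z$ and $Z^\nu$ are independent and
identically distributed given $X_\nu$. Integrating over $p$ and $q$ gives
$\E(\phi_t)=S_2^\nu$.

For each choice of sign, apply (\ref{tail}) with $\xi_t=(1\pm\phi_t)/2$,
$\mu=(1\pm S_2^\nu)/2$ and $u=s/2$. Here $V=(1\pm\hat S_2^\nu)/2$, so
\[
P\left(\pm\big(\hat S_2^\nu-S_2^\nu\big)>s\right)
\leq2\exp\left\{-\frac{Ns^2}{256}\right\}.
\]
Adding the two bounds gives (\ref{main}). \QEDB

\item \textbf{Proof of the Corollary.}

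By (\ref{Dhat}), $\hat D_2^\nu$ is the average over $I_N$ of
$\psi_t:=J_i^{kl}(1-J_j^{kl})\in[0,1]$. For distinct $i,j,k,l$, the conditional
mean of $\psi_t$ given $(W_k,W_l)=(p,q)$ is $H(p,q)(1-H(p,q))$, so
$\E(\psi_t)=D_2^\nu$. The last paragraph of (B), with $\psi_t$ in place of
$\phi_t$, proves the first claim.

Next we check that $|\hat S_2^\nu|\leq\hat D_2^\nu$. Fix $k<l$ and put
\[
c=\frac1N\sum_{i=1}^N J_i^{kl},\qquad a_i=h_{kl}(Z_i)-c,\qquad
b_i=h_{kl}(Z_i^\nu)-c.
\]
The expression in braces in (\ref{Shat}) equals $N^{-1}\sum_i a_ib_i$. Since
$h_{kl}^2=h_{kl}$, the one in (\ref{Dhat}) equals
$N^{-1}\sum_i(a_i^2+b_i^2)/2$. The claim follows from
$|a_ib_i|\leq(a_i^2+b_i^2)/2$.

Thus $|\hat B_2^\nu|\leq1$ and $\hat S_2^\nu=\hat B_2^\nu\hat D_2^\nu$, even
when $\hat D_2^\nu=0$. If $D_2^\nu>0$, it follows that
\begin{align*}
D_2^\nu\left|\hat B_2^\nu-B_2^\nu\right|
&=\left|\big(\hat S_2^\nu-S_2^\nu\big)
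-\hat B_2^\nu\big(\hat D_2^\nu-D_2^\nu\big)\right|\\
&\leq\left|\hat S_2^\nu-S_2^\nu\right|+\left|\hat D_2^\nu-D_2^\nu\right|.
\end{align*}
When $|\hat B_2^\nu-B_2^\nu|>s$, one of the last two terms exceeds
$D_2^\nu s/2$, and (\ref{ratio}) follows. All three bounds are summable in $N$
for each $s>0$, so the Borel--Cantelli lemma gives the almost sure
convergence. \QEDB

\end{enumerate}

\end{document}
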